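# Asymptotically Optimal Designs for Pattern Identification in Hidden Markov Time-Course Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Wei (2011) found the best way to select genes with a given temporal pattern from a given time-course experiment. We ask which experiment is best when only $N$ replicates can be afforded. Gene states follow a two-state Markov jump process, the model is known, and a pattern specifies in which of finitely many phases differential expression occurs. The marginal false set rate is held at a fixed level, outside a finite exceptional set. We show that the smallest marginal missed set rate over all nonadaptive designs is either exponentially small or asymptotic to $C\{\log N/(2IN)\}^d$. Here $I$ is the largest Kullback–Leibler information per replicate, and the integer $d$ and the constant $C$ are explicit. In the second case, the optimum is approached by sampling in bursts of just over $(\log N)/I$ replicates, and dense regular sampling misses at least $2^d$ times as many genes. For independent, identically distributed replicates, every asymptotically optimal design must use bursts. In the Gamma–Gamma model, regular designs with one batch per time point lose the factor $2^d$ whatever the batch size.

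KEY WORDS: False set rate; Gamma–Gamma model; Hidden Markov models; Missed set rate; Optimal design; Replication.

## 1. INTRODUCTION

In a two-condition time-course experiment, a gene is at each moment either equally expressed (EE) or differentially expressed (DE). Investigators often want the genes whose states follow a particular pattern, such as a late or a biphasic response. Sun and Wei (2011) treated this as a set-wise multiple testing problem in the hidden Markov model (HMM) of Yuan and Kendziorski (2006). They showed that thresholding the generalized local index of significance (GLIS) minimizes the missed set rate (MSR) at a given false set rate (FSR). The time points and the numbers of replicates were taken as given.

Consider a laboratory that has not yet collected its samples. It could take one replicate at each of $N$ times, or many replicates at a few times. With few time points, a short response may fall between two of them. With few replicates, a short response may be mistaken for noise. Which schedule lets GLIS miss the fewest genes, and how does the answer depend on the pattern?

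The closest work is that of Sefer, Kleyman, and Bar-Joseph (2016). They compared dense and replicated sampling for reconstructing expression curves, and favored dense sampling at moderate noise levels. Related comparisons have been made for control charts (Reynolds and Stoumbos 2004) and for astronomical transients (Nemiroff 2003). For equally spaced or continuous observations, the time scale $(\log N)/N$ is familiar from interval detection (Arias-Castro, Donoho, and Huo 2005) and from HMM filtering and smoothing (Khasminskii and Zeitouni 1996; Bernardin et al. 2022; Pambukyan and Nersisyan 2026). To our knowledge, neither the rate of the optimal MSR nor its minimum over designs has been determined.

We determine both, with exact constants, for a known model and a fixed FSR level as $N\to\infty$. Unless it is exponentially small, the optimal MSR has order $\{(\log N)/N\}^d$, where $d$ is a quantile of a one-sided Hamming distance to the pattern. Dense sampling has the right order, but its constant is too large by the factor $2^d$.

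The intuition is as follows. A DE episode at an unknown location becomes visible once it contains about $(\log N)/I$ replicates. Dense uniform sampling therefore misses almost all episodes shorter than $(\log N)/(IN)$. Now collapse each stretch of that length to a single time point. Longer episodes are still seen, and half of the shorter ones are now seen too, because they happen to cover a time point. The main task is to prove that no design and no testing rule can do better. For this we combine the truncated second moment method (see Ingster and Suslina 2003) with a counting argument in the spirit of Turán's theorem (Motzkin and Straus 1965).

Section 2 gives the model and the proposed design. Section 3 compares it with conventional designs, and Section 4 treats common patterns. The theorems are stated in Section 5 and proved in the Appendix.

## 2. DESIGN FOR SET-WISE TESTING

### 2.1 Patterns and Error Rates

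To compare designs, we need patterns that do not depend on the sampling times. Fix $0=\tau_0<\dots<\tau_J=1$ and call $W_j=[\tau_{j-1},\tau_j]$ the $j$th *phase*. Let $\theta(t)=1$ if the gene is DE at time $t$, and $\theta(t)=0$ otherwise. Put
$$
\eta=\{j:\theta(t)=1\text{ for some }t\in W_j\}.
$$
A *pattern* is any nonempty family $\Theta_1$ of subsets of $\{1,\dots,J\}$, and $\Theta_0$ is its complement. These are the binary patterns of Sun and Wei, with phases in place of time points. Write $p_A=P(\eta=A)$ and $\rho=P(\eta\in\Theta_1)$.

Genes are independent and identically distributed. A rule selects a gene with probability $\delta(\mathbf e)$, where $\mathbf e$ is the gene's data. We use the marginal error rates throughout, as Sun and Wei do in their optimality proofs:
$$
\mathrm{FSR}=\frac{E[\delta\,1\{\eta\in\Theta_0\}]}{E\delta},\qquad
\mathrm{MSR}=\frac{E[(1-\delta)1\{\eta\in\Theta_1\}]}{\rho},
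$$
with $0/0=0$. Fix $\alpha\in(0,1)$ and let $b=\alpha\rho/(1-\alpha)$. Then $\mathrm{FSR}\le\alpha$ is equivalent to
$$
E[\delta\,1\{\eta\in\Theta_0\}]\le b(1-\mathrm{MSR}).\tag{2.1}
$$

### 2.2 The HMM and the Class of Designs

We assume that $\theta$ is a Markov jump process, with rate $q_0(t)$ from EE to DE and rate $q_1(t)$ from DE to EE, and that
$$
q_0,q_1\text{ are continuous and positive on }[0,1],\qquad P\{\theta(0)=0\}>0.\tag{2.2}
$$
Every $p_A$ is then positive. Put $w=q_0q_1$ and $\sigma_j=(\int_{W_j}\sqrt w)^2$.

A *design* $D$ is a deterministic list of *batches* $(t_k,n_k)$ with $\sum n_k\le N$. Batch $k$ consists of $n_k$ replicates taken at time $t_k$, and several batches may share a time. Given $\theta$, the batches are independent, and the data $\mathbf e_k$ of batch $k$ have density $f_{\theta(t_k),n_k}$. Each design thus gives an inhomogeneous HMM. We assume that $f_{0,n}$ and $f_{1,n}$ are distinct and mutually absolutely continuous, and that
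$$
I=\sup_n I_n<\infty,\qquad\text{where } I_n=\frac1n\int f_{1,n}\log\frac{f_{1,n}}{f_{0,n}}.\tag{2.3}
$$

Two cases are of particular interest.

1. In the *i.i.d. model*, $f_{i,n}=f_i^{\otimes n}$, so $I_n=I$ for all $n$.
2. In the *Gamma–Gamma (GG) model* (Newton et al. 2001), which Sun and Wei use, a batch has $n$ observations under each condition. They are Gamma with shape $\kappa$, and with rates $\beta$ and $\beta'$ under the two conditions. The rates are drawn afresh for each batch from a Gamma law with shape $\kappa_0$ and rate $\nu$. They are equal under EE and independent under DE. Condition (2.3) is verified in the Appendix.

Let $M(D)$ be the infimum of the MSR over rules satisfying (2.1). By the Neyman–Pearson lemma, it suffices to consider rules that threshold $\mathrm{GLIS}=P(\eta\in\Theta_0\mid\mathbf e)$, with randomization at ties. Our object is
$$
M_N^*=\inf_D M(D).
$$

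### 2.3 The Exponent and the Constant

Let $d(A)$ be the least number of phases that must be added to $A$ to obtain a member of $\Theta_1$, with $d(A)=\infty$ if this is impossible. Let $\mathcal B(A)$ consist of the sets $B$ disjoint from $A$ with $|B|=d(A)$ and $A\cup B\in\Theta_1$. Define
$$
\Pi_k=P\{1\le d(\eta)\le k\},\qquad d=\min\{k:\Pi_k>b\}\in\{1,\dots,J,\infty\}.
$$
We exclude at most $J$ values of $\alpha$ by assuming that
$$
b\notin\{\Pi_1,\dots,\Pi_J\}.\tag{2.4}
$$

If $d<\infty$, the allowance for false selections covers all null genes at distance less than $d$, but only some of those at distance $d$. Deciding which to leave out is a linear program. For $x\in(0,\infty)^J$, let
$$
\Phi(x)=\frac1\rho\min_a\sum_{A:d(A)=d}a_Ap_A\sum_{B\in\mathcal B(A)}\prod_{j\in B}x_j,\tag{2.5}
$$
where the minimum is over $a_A\in[0,1]$ with $\sum_{d(A)=d}a_Ap_A\ge\Pi_d-b$. The function $\Phi$ is positive, continuous, nondecreasing and homogeneous of degree $d$. Define
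$$
C=\inf\Big\{\Phi(\sigma_1/v_1,\dots,\sigma_J/v_J):v_j>0,\ \sum v_j=1\Big\}\in(0,\infty).\tag{2.6}
$$

### 2.4 The Proposed Design

Let $h$ be a probability density on $[0,1]$ that is continuous and positive on each closed phase. It may jump between phases. A *regular design* consists of *visits*, each made up of $r$ simultaneous batches of size $n$. Write $m=nr$. Phase $j$ receives $\lfloor (N/m)\int_{W_j}h\rfloor$ visits of its own. They include its two end points and divide it into intervals of equal $h$-mass.

Put $y_j(h)=\int_{W_j}w/h$. By the Cauchy–Schwarz inequality, $y_j(h)\ge\sigma_j/\int_{W_j}h$, with equality when $h\propto\sqrt w$ on $W_j$. Hence
$$
C=\inf_h\Phi\{y(h)\}.\tag{2.7}
$$
Square-root rules of this kind are classical in inspection scheduling (Keller 1974).

The proposed design is regular and is built in three steps.

1. Divide the budget among the phases in proportions $v_j$ that nearly attain (2.6).
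2. Within each phase, take $h$ proportional to $\sqrt{q_0q_1}$.
3. Choose $n$ with $I_n$ close to $I$, and take $m\sim c(\log N)/I_n$ with $c$ slightly greater than 1.

Simultaneous batches are only a convenience. Moving each batch by at most $e^{-N}$ changes the sampled states with probability $O(Ne^{-N})$, which does not affect our upper bounds.

## 3. COMPARISON WITH CONVENTIONAL DESIGNS

### 3.1 Independent Replicates

Suppose that $d<\infty$ and that a regular design has $m\sim c(\log N)/I$ replicates per visit. Theorem 1 shows that its MSR is asymptotically proportional to $\psi(c)^d$, where
$$
\psi(0)=1,\qquad \psi(c)=c\big(\tfrac12+\lfloor 1/c\rfloor\big)\quad\text{for }c>0,\ 1/c\notin\mathbb N.\tag{3.1}
$$
The value $c=0$ represents dense sampling, including one replicate per time point. The function $\psi$ is a sawtooth, as Table 1 illustrates.

*Table 1. Limiting ratio of the MSR to $M_N^*$ in the i.i.d. model, after optimizing $h$*

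| $c$ | $0$ | $\downarrow 1/2$ | $\uparrow 1$ | $\downarrow 1$ | $2$ |
|---|---|---|---|---|---|
| Ratio | $2^d$ | $(3/2)^d$ | $3^d$ | $1$ | $2^d$ |

Every $c\in(1,2)$ improves on dense sampling, whereas $c$ just below 1 is worse than dense sampling. It is therefore safer to overshoot the optimal number of replicates than to fall slightly short of it.

### 3.2 The Gamma–Gamma Model

In the GG model, the two rates drawn for a DE batch may be nearly equal, so even a large batch can carry little information. Theorem 3 shows that this cancels the whole gain from replication when each visit is a single batch. The gain is restored by visits made of many batches of fixed size. This conclusion relies on the model's assumption that batches have independent rates, however close they are in time.

## 4. APPLICATION TO COMMON PATTERNS

We evaluate the formula $M_N^*\sim C\{\log N/(2IN)\}^d$ of Theorem 2 for four patterns.

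1. *Any response.* Take $J=1$, $\Theta_1=\{\{1\}\}$, constant rates, and $\alpha<1-\rho$. Then
$$
M_N^*\sim\frac{1-\rho-\alpha}{\rho(1-\alpha)}\cdot\frac{q_0q_1\log N}{2IN}.
$$
If replicates are $N(0,1)$ under EE and $N(\mu,1)$ under DE, the proposed design has equally spaced times with just over $2\mu^{-2}\log N$ replicates at each.

2. *Late response.* Take $J=2$, $\Theta_1=\{\{2\}\}$ and $b<p_\emptyset$. Then $d=1$ and $C=(p_\emptyset-b)\sigma_2/\rho$, which is approached as $v_1\to0$. Although the pattern requires no early response, the early phase needs only a vanishing share of the budget.

3. *Biphasic response.* Take $J=3$ and $\Theta_1=\{\{1,3\}\}$. Here $\Pi_1=p_{\{1\}}+p_{\{3\}}$ and $\Pi_2=\Pi_3=\Pi_1+p_\emptyset$. As $\alpha$ increases, $d$ passes through $1$, $2$ and $\infty$. In the middle range, $C=4(\Pi_2-b)\sigma_1\sigma_3/\rho$, and dense regular sampling misses at least four times as many genes as necessary.

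4. *Partial conjunction.* For response in at least $u$ phases (cf. Benjamini and Heller 2008), $d$ is the least $k$ with $P(|\eta|\ge u)<(1-\alpha)P(|\eta|\ge u-k)$.

These are first-order results for known parameters. We give no convergence rate, and the approximation may require large $N$.

## 5. TECHNICAL DETAILS AND DERIVATION OF THE OPTIMAL DESIGN

Assumptions (2.2)–(2.4) hold throughout. The model, the pattern and $\alpha$ are fixed as $N\to\infty$. Write
$$
\varepsilon=\frac{\log N}N,\quad \Delta=\frac{(\log N)^2}N,\quad
\lambda_-=\log N-4\log\log N,\quad \lambda_+=\log N+\log\log N.
$$

### 5.1 Reduction to Undetected Episodes

Let $Z_k=\log\{f_{1,n_k}(\mathbf e_k)/f_{0,n_k}(\mathbf e_k)\}$ and $S(s,t)=\sum_{s\le t_k<t}Z_k$. Let $P_0$ and $P_1$ be the laws of the data when all batches are EE and when all are DE, respectively.

Inserting a DE episode $[s,t)$ into an EE stretch multiplies the density of the data by $e^{S(s,t)}$. It multiplies the density of the path by
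$$
\omega(s,t)=q_0(s)q_1(t)\exp\Big\{\int_s^t(q_0-q_1)\Big\}.
$$
With $T_j=\{(s,t):\tau_{j-1}<s<t<\tau_j,\ t-s\le\Delta\}$, define the *blind mass* of phase $j$ as
$$
x_j(\lambda)=\iint_{T_j}\omega(s,t)\,P_1\{S(s,t)\le\lambda\}\,ds\,dt.
$$
The first two lemmas bound the MSR in terms of the blind masses. They also apply along subsequences.

**Lemma 1.** Let $d<\infty$ and $\xi\in(0,\infty)^J$. If designs $D_N$ satisfy $\liminf x_j(\lambda_-)/\varepsilon\ge\xi_j$ for all $j$, then $\liminf M(D_N)/\varepsilon^d\ge\Phi(\xi)$.

**Lemma 2.** Let $D_N$ be regular, with $h$ and $n$ fixed and $m=O(\log N)$. If $d<\infty$ and $x_j(\lambda_+)/\varepsilon\to\xi_j\in(0,\infty)$ for all $j$, then $\limsup M(D_N)/\varepsilon^d\le\Phi(\xi)$. If $d=\infty$, then $M(D_N)\le e^{-\gamma N}$ for some $\gamma>0$ and all large $N$.

The next lemma is the source of the factor 2.

**Lemma 3.** Let $N_j$ be the number of replicates in the interior of $W_j$. Uniformly over all designs,
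$$
\frac{x_j(\lambda_-)}\varepsilon\ge\frac{\{1-o(1)\}\sigma_j}{2I\{N_j/N+o(1)\}}.
$$

### 5.2 Regular Designs and the Optimum

**Theorem 1.** Let $d<\infty$, and let $D_N$ be regular with $h$ and $n$ fixed. Suppose that $mI_n/\log N\to c\in[0,\infty)\setminus\{1,\frac12,\frac13,\dots\}$. Then, with $\psi$ as in (3.1),
$$
M(D_N)\sim\Phi\{y(h)\}\Big\{\frac{\psi(c)\log N}{I_nN}\Big\}^d.
$$

**Theorem 2.** If $d<\infty$, then
$$
M_N^*\sim C\Big(\frac{\log N}{2IN}\Big)^d,
$$
and the designs of Section 2.4 come arbitrarily close to this constant. If $d=\infty$, then $M_N^*\le e^{-\gamma N}$ for some $\gamma>0$ and all large $N$.

### 5.3 The Need for Bursts

**Theorem 3.** Let $d<\infty$. Let $D_N$ be regular with $h$ fixed, where $n$ and $r$ may depend on $N$. Suppose that either

(i) $m=o(\log N)$, or

(ii) the data follow the GG model and $r=1$.

Then $\liminf M(D_N)/M_N^*\ge2^d$. In both cases the constant $2^d$ is best possible.

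The last theorem applies to arbitrary designs.

**Theorem 4.** Consider the i.i.d. model with $d<\infty$, and suppose that $M(D_N)\sim M_N^*$. Then, for every $\gamma\in(0,1)$, all but $o(N)$ replicates lie in time intervals that have length at most $\gamma\varepsilon$ and contain at least $(1-\gamma)(\log N)/I$ replicates each.

## APPENDIX: PROOFS OF TECHNICAL RESULTS

### Preliminaries

Let $S_0=0,S_1,\dots$ be the partial sums of the $Z_k$ along any list of batches. The processes $e^{S_i}$ under $P_0$ and $e^{-S_i}$ under $P_1$ are martingales with mean one. The maximal inequality gives, for $z>0$,
$$
P_0(\max_iS_i>z)\le e^{-z},\qquad P_1(\min_iS_i<-z)\le e^{-z},\qquad E_1(-\min_iS_i)\le1.\tag{A.1}
$$
If all batches have the same size $n$, Markov's inequality gives
$$
P_1(S_i\le\lambda)\le e^{\lambda/2}\zeta^i,\qquad \zeta=\int\sqrt{f_{0,n}f_{1,n}}<1.\tag{A.2}
$$

Now take a regular design with $h$ fixed and $m=O(\log N)$. Let $V_k$ be the sum of the log-likelihood ratios over $k$ visits, and put $k_N=\lceil(\log N)^{3/2}/m\rceil$. The gap between visits near $t$ is $\{1+o(1)\}m/\{Nh(t)\}$, uniformly in $t$.

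Consider the integral of $\omega$ over the pairs $s<t$ in $W_j$ that enclose exactly $k$ visits. It is $O(m/N)$ uniformly in $k$. By Riemann approximation it equals $\{1+o(1)\}y_j(h)m/N$ uniformly for $1\le k\le k_N$. For $k=0$ it is half of this, because $s$ and $t$ then lie in the same gap. For large $N$, the pairs with $k\le k_N$ belong to $T_j$. Therefore, for $\lambda>0$,
$$
\frac{x_j(\lambda)}\varepsilon\ge\{1+o(1)\}\,y_j(h)\frac m{\log N}\Big\{\frac12+\sum_{k=1}^{k_N}P_1(V_k\le\lambda)\Big\}.\tag{A.3}
$$
If $n$ is fixed and $\lambda\sim\log N$, then by (A.2) the pairs with $k>k_N$ contribute less than any power of $1/N$. In that case equality holds in (A.3), and dropping the restriction $t-s\le\Delta$ changes $x_j(\lambda)$ by $o(\varepsilon)$.

### Proof of Lemma 1

Define
$$
L_j=\iint_{T_j}\omega(s,t)\,e^{S(s,t)}1\{S(s,t)\le\lambda_-\}\,ds\,dt,
$$
so that $E_0L_j=x_j(\lambda_-)$. Under $P_0$, the variables $e^S1\{S\le\lambda_-\}$ attached to disjoint intervals are independent. For overlapping intervals, their covariance is at most $e^{\lambda_-}$ times the mean of the first. The members of $T_j$ that overlap a given member have area at most $2\Delta^2$. Hence
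$$
\mathrm{var}_0L_j\le2\Delta^2\|\omega\|_\infty e^{\lambda_-}x_j(\lambda_-)=O\{x_j(\lambda_-)/N\}.
$$
Since $Nx_j(\lambda_-)\to\infty$, we have $L_j/x_j(\lambda_-)\to1$ in $P_0$-probability.

Let $G_A$ be the event that $\eta=A$ and the gene is DE for a total time exceeding $\Delta$ in each phase of $A$. Then $P(G_A)\to p_A$. Take a path in $G_A$ and a set $B\in\mathcal B(A)$, and insert one episode from $T_j$ for each $j\in B$. The new path is nonnull. It determines $A$, $B$ and the inserted episodes, so no path is produced twice. A change of measure now gives, for every rule,
$$
\rho\,\mathrm{MSR}\ge\sum_{A:1\le d(A)\le d}\ \sum_{B\in\mathcal B(A)}E\Big[(1-\delta)1_{G_A}\prod_{j\in B}L_j\Big].\tag{A.4}
$$

Take any rules satisfying (2.1), and suppose that $\liminf \mathrm{MSR}/\varepsilon^d$ is finite. Pass to a subsequence that attains it and along which $E(1-\delta\mid\eta=A)\to a_A$ for every $A$. Given $G_A$, each $L_j$ with $j\notin A$ has its $P_0$ law. Thus the $(A,B)$ term of (A.4), divided by $\varepsilon^{d(A)}$, has lower limit at least $a_Ap_A\prod_{j\in B}\xi_j$.

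Finiteness forces $a_A=0$ whenever $1\le d(A)<d$. By (2.1), $\sum_{A\in\Theta_0}(1-a_A)p_A\le b$, and so $\sum_{d(A)=d}a_Ap_A\ge\Pi_d-b$. Hence $a$ is feasible in (2.5), and the result follows from (A.4). ∎

### Proof of Lemma 2

(i) *The rule.* If $d<\infty$, put $a_A=0$ for $d(A)<d$ and $a_A=1$ for $d(A)>d$. For $d(A)=d$, take any $a_A\in[0,1]$ that satisfy the constraint in (2.5) strictly. Such choices approach the minimum in (2.5), because $b>\Pi_{d-1}$. If $d=\infty$, put $a_A=1\{d(A)=\infty\}$. In both cases,
$$
\sum_{A\in\Theta_0}(1-a_A)p_A<b.\tag{A.5}
$$

Within phase $j$, let $\Sigma_j$ be the largest sum of log-likelihood ratios over a run of consecutive visits. Let $\Sigma_j^\circ$ be the largest such sum over runs that contain the first or the last visit. Fix $\gamma>0$. Call the phase *active* if $\Sigma_j>\gamma N$, and *quiet* if $\Sigma_j\le\lambda_+$ and $\Sigma_j^\circ\le\log\log N$.

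If some phase is neither active nor quiet, select the gene. Otherwise select it with probability $1-a_A$, where $A$ is the set of active phases.

(ii) *False selections.* Suppose that $j\notin\eta$. By (A.1) and a union bound over starting points, phase $j$ fails to be quiet with probability at most $3/\log N$. It is active with probability at most $Ne^{-\gamma N}$.

If $j\in\eta$, the phase almost surely contains a DE interval of positive length. By (A.2), there is a constant $K$ such that a DE interval longer than $K\gamma$ makes the phase active with probability tending to one.

For small $\gamma$ and large $N$, therefore, all phases are read correctly with probability as close to one as we wish. By (A.5), we can fix $\gamma$ so that $\limsup E[\delta\,1\{\eta\in\Theta_0\}]<b$. Then (2.1) holds for large $N$, provided that $\mathrm{MSR}\to0$.

(iii) *Quiet phases that contain a response.* Define
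$$
Q_j(i,i')=P\{j\in\eta,\ \text{phase }j\text{ is quiet},\ \theta(\tau_j)=i'\mid\theta(\tau_{j-1})=i\}.
$$
In a quiet phase, every interior DE episode has sum at most $\lambda_+$, and every episode touching an end has sum at most $\log\log N$. Given the path, these events are independent. A path with $l$ jumps has density at most $\bar q^{\,l}$, where $\bar q$ bounds both rates. We may therefore bound $Q_j$ by integrating over the end points of each episode separately.

By (A.2), an interior episode contributes a factor
$$
O(m/N)\sum_{k\ge0}\min(1,e^{\lambda_+/2}\zeta^{kr})=O(\varepsilon).
$$
An episode touching exactly one end contains at least one visit, so it contributes
$$
O(m/N)\sum_{k\ge1}\sqrt{\log N}\,\zeta^{kr}=O(\sqrt{\log N}/N)=o(\varepsilon).
$$
An episode covering the whole phase contributes an exponentially small amount.

Summing over the number of episodes, all paths other than those with a single interior episode contribute $o(\varepsilon)$ in total. Let $\pi_j=\exp(-\int_{W_j}q_0)$ be the probability of remaining EE throughout the phase. A path with the single interior episode $[s,t)$ has density $\pi_j\omega(s,t)$. Hence
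$$
Q_j(i,i')\le1\{i=i'=0\}\,\pi_j\,x_j(\lambda_+)+o(\varepsilon).
$$
Multiply over the phases, using the Markov property, and sum over the states at $\tau_0,\dots,\tau_J$. For disjoint $A$ and $B$ this gives
$$
P(\eta=A\cup B,\ \text{all phases of }B\text{ are quiet})\le p_A\prod_{j\in B}x_j(\lambda_+)+o(\varepsilon^{|B|}).\tag{A.6}
$$

(iv) *Missed genes.* The probability that some phase outside $\eta$ is active is at most $JNe^{-\gamma N}$. Outside this event, a missed gene has $\eta=A\cup B\in\Theta_1$, where $A$ is the active set, $a_A>0$, and all phases of $B$ are quiet.

If $d=\infty$, this is impossible, and the exponential bound follows after decreasing $\gamma$. If $d<\infty$, then $|B|\ge d(A)\ge d$. By (A.6), only the terms with $d(A)=d$ and $B\in\mathcal B(A)$ matter at order $\varepsilon^d$. Thus $\limsup\mathrm{MSR}/\varepsilon^d$ is at most the objective in (2.5) at $x=\xi$. Let $a$ approach a minimizer. ∎

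### Proof of Lemma 3

Work under $P_1$. Divide $W_j$ into $R=\lceil1/\Delta\rceil$ equal open cells. On a cell with left end $u$, put $U(t)=\sum_{u<t_k<t}Z_k$, so that $S(s,t)=U(t)-U(s)$ within the cell.

Suppose that the cell contains $n'$ replicates. By (2.3), the total sum $U_{\rm end}$ over the cell has mean at most $In'$. Applying (A.1) forward and backward in time gives
$$
E_1(-\min U)\le1,\qquad E_1(\max U-U_{\rm end})\le1.
$$
Consequently $E_1(\max U-\min U)\le In'+2$.

Partition each cell according to the value of $\lfloor\{U(t)-\min U\}/\lambda_-\rfloor$. This divides $W_j$, up to a null set, into random classes $F_1,\dots,F_Q$. Since $R\varepsilon\to0$,
$$
E_1Q\le\frac{IN_j+2R}{\lambda_-}+R=\frac I\varepsilon\{N_j/N+o(1)\}.
$$

Two times $s<t$ in the same class satisfy $t-s\le\Delta$ and $S(s,t)\le\lambda_-$. Also, $\omega(s,t)=\{1+o(1)\}\sqrt{w(s)w(t)}$ uniformly on $T_j$. By the Cauchy–Schwarz inequality,
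$$
\iint_{T_j}\omega\,1\{S\le\lambda_-\}\ge\frac{1-o(1)}2\sum_{l=1}^Q\Big(\int_{F_l}\sqrt w\Big)^2\ge\frac{\{1-o(1)\}\sigma_j}{2Q}.\tag{A.7}
$$
Take expectations and use $E_1(1/Q)\ge1/E_1Q$. ∎

### Proof of Theorem 1

Let $\lambda=\lambda_-$ or $\lambda_+$, and fix $\gamma\in(0,1)$. The variable $V_k$ is a sum of $kr$ i.i.d. terms with mean $nI_n$. By the strong law of large numbers, $P_1(V_k\le\lambda)\to1$ uniformly over $kmI_n\le(1-\gamma)\log N$. Likewise, $P_1(V_k\le\lambda)\to0$ uniformly over $kmI_n\ge(1+\gamma)\log N$. By (A.2), the terms with $km\ge K\log N$ sum to $o(1)$ if the constant $K$ is large. Letting $\gamma\downarrow0$ gives
$$
\frac m{\log N}\Big\{\frac12+\sum_{k=1}^{k_N}P_1(V_k\le\lambda)\Big\}\to\frac{\psi(c)}{I_n}.
$$
Equality holds in (A.3), so $x_j(\lambda_\pm)/\varepsilon\to y_j(h)\psi(c)/I_n$. Apply Lemmas 1 and 2 and the homogeneity of $\Phi$. ∎

### Proof of Theorem 2

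The case $d=\infty$ is contained in Lemma 2. For $d<\infty$, the upper bound follows from Theorem 1 and (2.7) by letting $c\downarrow1$, letting $I_n$ approach $I$, and optimizing $h$.

For the lower bound, note that (2.6) and homogeneity give, for all positive $v_j$,
$$
\Phi(\sigma_1/v_1,\dots,\sigma_J/v_J)\ge C\Big(\sum v_j\Big)^{-d}.\tag{A.8}
$$
Take any designs $D_N$. Every subsequence has a further subsequence along which $N_j/N\to v_j$, with $\sum v_j\le1$. By Lemma 3, Lemma 1 applies with $\xi_j=\sigma_j/\{2I(v_j+\gamma)\}$ for any $\gamma>0$. Hence
$$
\liminf M(D_N)/\varepsilon^d\ge C(2I)^{-d}(1+J\gamma)^{-d}.
$$
Let $\gamma\downarrow0$. ∎

### Properties of the GG Model

Let $X$ and $X'$ be the sums of the observations in a batch under the two conditions. Integrating out the rates gives
$$
e^Z=\frac{\nu^{\kappa_0}\,\Gamma(n\kappa+\kappa_0)^2}{\Gamma(\kappa_0)\Gamma(2n\kappa+\kappa_0)}\cdot
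\frac{(X+X'+\nu)^{2n\kappa+\kappa_0}}{\{(X+\nu)(X'+\nu)\}^{n\kappa+\kappa_0}}.
$$
By Stirling's formula, the logarithm of the first factor is $-2n\kappa\log2+O\{\log(n+1)\}$. Hence, for a constant $K$,
$$
\frac Zn\le K\Big(1+\Big|\log\frac{X+\nu}n\Big|+\Big|\log\frac{X'+\nu}n\Big|\Big).
$$
Write $X/n=\bar G_n/\beta$, where $\bar G_n$ is an average of $n$ independent Gamma variables with shape $\kappa$ and rate 1. We have $E\log^+\bar G_n\le\kappa$, and $E\log\bar G_n\ge E\log\bar G_1>-\infty$ by concavity. Also $E|\log\beta|<\infty$. The right side above therefore has bounded mean, which proves (2.3).

Under DE, the law of large numbers gives, almost surely,
$$
Z/n\to Y=-\kappa\log\frac{4\beta\beta'}{(\beta+\beta')^2}.
$$
The negative part of $Z$ has mean at most 1 by (A.1), so Fatou's lemma yields $EY\le I$.

The variable $4\beta\beta'/(\beta+\beta')^2$ has the $\mathrm{Beta}(\kappa_0,\frac12)$ law. Thus $Y/\kappa$ has density proportional to
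$$
e^{-\kappa_0z}(1-e^{-z})^{-1/2}=\sum_{l\ge0}\binom{2l}l4^{-l}e^{-(\kappa_0+l)z}.
$$
This is a mixture of exponential densities. By Chebyshev's association inequality, $P(Y>u+z)\ge P(Y>u)P(Y>z)$ for $u,z\ge0$.

It follows that the overshoot of $Y_1+Y_2+\cdots$ above any level $t$ has mean at least $EY$, where the $Y_i$ are independent copies of $Y$. Wald's identity now gives the standard renewal bound (cf. Marshall and Proschan 1972)
$$
\sum_{k\ge1}P(Y_1+\dots+Y_k\le t)\ge t/EY\ge t/I.\tag{A.9}
$$

### Proof of Theorem 3

By Lemma 1, (2.7) and Theorem 2, it suffices to prove that
$$
\liminf x_j(\lambda_-)/\varepsilon\ge y_j(h)/I.\tag{A.10}
$$

(i) Let $H=\min\{k:V_k>\lambda_-\}$ and $\bar H=E_1(H\wedge k_N)$. Wald's identity and (A.1) give
$$
mI\bar H\ge E_1V_{H\wedge k_N}\ge\lambda_-P_1(H\le k_N)-1\ge\lambda_-(1-\bar H/k_N)-1.
$$
Since $\lambda_-/k_N=o(m)$, we obtain $\bar H\ge\{1-o(1)\}(\log N)/(mI)$. The last factor in (A.3) is at least $\bar H-\frac12$. As $m=o(\log N)$, (A.10) follows.

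(ii) Here $m=n$. Pass to a subsequence along which $n/\log N\to c\in[0,\infty]$. The case $c=0$ is covered by (i).

If $c=\infty$, apply (A.7) to the intervals cut out by the visits and the cell boundaries. There are $o(1/\varepsilon)$ of them, so $x_j(\lambda_-)/\varepsilon\to\infty$.

If $0<c<\infty$, then $P_1(V_k\le\lambda_-)\to P(Y_1+\dots+Y_k\le1/c)$ for each $k$. By (A.3), Fatou's lemma and (A.9), the lower limit in (A.10) is at least $y_j(h)(c/2+1/I)$.

In both cases, sharpness follows from Theorem 1 with $r=1$ and $c=0$, on optimizing $n$ and $h$. ∎

### Proof of Theorem 4

(i) *Equality in Lemma 3.* It suffices to consider subsequences along which $N_j/N\to v_j$ and $x_j(\lambda_-)/\varepsilon\to\xi_j\in(0,\infty]$. Put $v_j'=\sigma_j/(2I\xi_j)$. Lemma 3 gives $v_j'\le v_j$. Lemma 1 and (A.8) give, for every $\gamma'>0$,
$$
\liminf M(D_N)/\varepsilon^d\ge C(2I)^{-d}\Big(\sum v_j'+J\gamma'\Big)^{-d}.
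$$
Optimality therefore forces $v_j'=v_j$ and $\sum v_j=1$. Hence we need only treat the interior of a phase with $v_j>0$, and there $x_j(\lambda_-)\sim\sigma_j\varepsilon/(2Iv_j)$.

(ii) *A bound on pairs of gaps.* In the i.i.d. model we may regard each replicate as a batch. By the strong law, there are integers $\ell\sim(\log N)/I$ with $P_1(\max_{i\le\ell}S_i\le\lambda_-)\to1$.

List the replicates of the phase in time order. Insert $\ell$ dummy entries at each boundary between the cells of Lemma 3. The list has $N'=N_j+o(N)$ entries. Let $g_0,\dots,g_{N'}$ be the integrals of $\sqrt w$ over the gaps into which they cut $W_j$, and put $g_i=0$ for all other $i$.

Two gaps of positive length with $|i-i'|<\ell$ lie in the same cell and enclose fewer than $\ell$ replicates. Therefore
$$
\sum_{|i-i'|<\ell}g_ig_{i'}\le\{2+o(1)\}x_j(\lambda_-)=\{1+o(1)\}\sigma_j\ell/N'.
$$
On the other hand, the Cauchy–Schwarz inequality gives
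$$
\sum_{|i-i'|<\ell}\Big(1-\frac{|i-i'|}\ell\Big)g_ig_{i'}=\frac1\ell\sum_u(g_u+\dots+g_{u+\ell-1})^2\ge\frac{\sigma_j\ell}{N'+\ell}.
$$
Subtracting, we obtain
$$
\sum_{|i-i'|<\ell}\frac{|i-i'|}\ell\,g_ig_{i'}=o(\varepsilon).\tag{A.11}
$$

(iii) *Finding the bursts.* Fix $k\ge3$ and group the gaps into consecutive blocks of $\lfloor\ell/k\rfloor$, ignoring an incomplete last block. The number of blocks is of order $1/\varepsilon$. Call a block *heavy* if its $g_i$ sum to more than $\varepsilon/k^2$, and *light* otherwise.

Two heavy blocks whose positions differ by one of $2,\dots,k-1$ contribute at least $\{1-o(1)\}\varepsilon^2/k^5$ to (A.11). So there are $o(1/\varepsilon)$ such pairs. Set aside the $o(1/\varepsilon)$ blocks within $k$ positions of a member of such a pair or of an end of the list.

Each remaining light block belongs to a run of $k-1$ light blocks. Any $k$ consecutive positions hold at most two remaining heavy blocks. Thus such runs cover all but a fraction $2/k+o(1)$ of the entries. The runs that meet a dummy entry cover only $O(R\ell)=o(N)$ entries.

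Each of the other runs contains at least $\{1-1/k-o(1)\}\ell$ replicates, within a time interval of length at most $\varepsilon/(k\min\sqrt w)$. For large $k$ these intervals have the required properties. Letting $k\to\infty$ completes the proof. ∎
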